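\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}
\newtheorem{Condition}{Condition}
\newcommand{\trans}{^{\rm T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hB}{\widehat{\mathcal{B}}}
\newcommand{\tB}{\widetilde{\mathcal{B}}}
\newcommand{\hP}{\widehat{\Pi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\LARGE\bf The minimax cost of best lower rank prediction in sparse multivariate response regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we study how well the best rank $r$ predictor can be learned in a multivariate regression whose coefficient matrix is row-sparse but has arbitrary rank. We determine the minimax excess prediction error, up to absolute constants, for every noise covariance and every signal spectrum, where the first $r$ signal eigenvalues are prescribed from below and the others from above. No eigengap, signal strength or restricted eigenvalue condition is imposed, and the number of responses is arbitrary. The rate is the sum of the risk in the exactly rank $r$ model, a term due to the random design, and an explicit functional of the eigenvalues near the cut. It is attained by an estimate that knows neither spectrum. We then find how many components are needed to compete with the best $k$. With exactly $k$ components, the worst-case excess error is of order $n^{-1/2}$ over bounded signals and is infinite over all signals. Spare components make it of order $n^{-1}$ over all signals once their number passes a threshold, and we identify both the threshold and the resulting rate. For large $n$, one spare component is enough.
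\end{abstract}

\noindent{\bf Keywords:} multivariate regression; signal extraction; best lower rank approximation; excess prediction error; oracle inequalities; minimax rates.

\section{Introduction}

This paper concerns the prediction of many responses from high dimensional predictors through a few linear components. Reduced rank regression \citep{Izenman} has been combined with variable selection in several ways. \citet{ChenHuang} add a group penalty to the rank constraint. \citet{BSW} penalize the rank and the number of variables jointly and derive oracle inequalities. \citet{MMS} obtain near-optimal minimax rates for sparse matrices of exactly low rank under white noise. When the rank is not small, the usual oracle inequalities multiply the approximation error by a constant larger than one. \citet{KLT} reach the constant one with a nuclear norm penalty, but the number of components in the estimate is then not under the user's control.

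\citet{LuoQi} put forward a different target: for each given rank, the best approximation of that rank to the signal, with correlated noise and any number of responses. Their Theorem 3.1 shows that this approximation, computed from the true coefficient matrix $\B$ with $s$ nonzero rows, predicts as well as any matrix of the same rank, up to a term of order $\|\B\|_F^2s\sqrt{\log p/n}$. To estimate it, they require all adjacent signal eigenvalues to be separated and all nonzero ones to be comparable. These conditions exclude near ties and long decaying spectra. Two questions remain. How close can one come to the best rank $r$ predictor? How many components must be extracted to predict as well as the best $k$?

The closest earlier work is on the noiseless case, which is the reconstruction error of principal component analysis (PCA). \citet{BBZ} and \citet{ReissWahl} prove upper bounds ranging from $n^{-1/2}$ to $n^{-1}$ according to the eigengaps. \citet{Wahl} proves lower bounds in terms of doubly substochastic matrices. A recent preprint \citep{Spectral} gives asymptotic expressions for the excess risk of PCA for separated and for some coalescing eigenvalues. To our knowledge, upper and lower bounds that match for every spectrum are not available even in this case.

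We answer both questions for Gaussian data. Theorem \ref{thm:minimax} gives the minimax excess prediction error for every signal spectrum and every noise covariance. Theorem \ref{thm:spare} gives the trade-off between this error and the number of spare components. In particular, the term $\|\B\|_F^2s\sqrt{\log p/n}$ can be replaced in expectation by $\tau_r\sqrt{r/n}$, where $\tau_r$ is the signal variance left out by the best rank $r$ predictor, and this order is optimal.

Some of the ideas have precedents. It is known that nonconvex classes force slow rates under misspecification \citep{LBW}, and that mixing two members of the class can restore fast rates \citep{Audibert}. Here such mixing would double the rank. Spare directions are also used in randomized linear algebra \citep{HMT}. Our upper bound uses an offset supremum as in \citet{LRS}, and our lower bound takes the use of doubly substochastic weights from \citet{Wahl}. The main new step is Lemma \ref{lem:window}, which matches the $k$-th noise eigenvalue with the $k$-th gap across the cut, whatever the orientation of the noise.

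Section 2 formulates the problem. Section 3 gives the estimates, the oracle inequality and the minimax rate. Section 4 treats the number of components, and Section 5 is a discussion. The theorems are proved in Appendix A and the lemmas in Appendix B.

\section{Best lower rank prediction in multivariate regression}

We observe $y_i=\B\trans x_i+\varepsilon_i$, $1\le i\le n$, with $x_i\in\mathbb R^p$ and $y_i\in\mathbb R^q$. In matrix form, $Y=X\B+E$.

\begin{Condition}\label{cond:model}
The vectors $x_i\sim N(0,\Gamma)$ and $\varepsilon_i\sim N(0,\Sigma)$, $1\le i\le n$, are independent, and $\B$ has at most $s$ nonzero rows, where $1\le s\le p$.
\end{Condition}

Both covariance matrices are unknown and may be singular. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. The signal $\B\trans x_i$ has covariance matrix
\[
A=\B\trans\Gamma\B=\sum_{j=1}^q\mu_ju_ju_j\trans,\qquad \mu_1\ge\mu_2\ge\cdots\ge0,
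\]
with orthonormal $u_j$. Its rank $K$ is at most $\bar s=\min(s,q)$ and is otherwise unrestricted. We set $\mu_j=0$ for $j>q$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\ip{\cdot}{\cdot}$ for the Frobenius inner product. The letters $c$ and $C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants. Projections are orthogonal.

A $p\times q$ matrix $M$ predicts a new response with mean squared error $\tr\Sigma+L(M)$, where $L(M)=\|\Gamma^{1/2}(M-\B)\|_F^2$. For $r\le q$, let $\Pi_*$ be the projection onto the span of $u_1,\dots,u_r$. By the Eckart--Young theorem,
\[
\min_{\rank M\le r}L(M)=L(\B\Pi_*)=\tau_r,\qquad\text{where }\tau_r=\sum_{j>r}\mu_j .
\]
We call $L(M)-\tau_r$ the excess prediction error. It splits into an error of fit and an error in the choice of response directions. The first expression in \eqref{eq:f} below is used by \citet{ReissWahl}.

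\begin{Lemma}\label{lem:identity}
Let $\Pi$ be a rank $r$ projection with $M\Pi=M$, and let $f(\Pi)=\ip{A}{\Pi_*-\Pi}$. Then
\begin{equation}\label{eq:split}
L(M)-\tau_r=\|\Gamma^{1/2}(M-\B\Pi)\|_F^2+f(\Pi).
\end{equation}
If $\mu_r\ge\theta\ge\mu_{r+1}$, $a_j=|\mu_j-\theta|$, and $\Delta=\Pi-\Pi_*$ is written in the basis $(u_j)$, then
\begin{equation}\label{eq:f}
f(\Pi)=\sum_ja_j|\Delta_{jj}|=\sum_ja_j(\Delta^2)_{jj}=\frac12\sum_{i,j}(a_i+a_j)\Delta_{ij}^2 .
\end{equation}
\end{Lemma}

\section{Sparse estimates and minimax rates in high-dimensional settings}

\subsection{Sparse estimates}

Let $\hB_r$ be any solution to
\begin{equation}\label{eq:est}
\min\|Y-XM\|_F^2\quad\text{subject to }\rank M\le r\text{ and $M$ having at most $s$ nonzero rows}.
\end{equation}
On a given set $J$ of variables, the minimum is found by taking the first $r$ generalized eigenvectors of the pair $(X_J\trans YY\trans X_J,\,X_J\trans X_J)$ and regressing $Y$ on the resulting scores. Thus \eqref{eq:est} is the signal extraction method of \citet{LuoQi} with subset selection in place of their penalty. It is also a constrained form of the estimate of \citet{BSW}.

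The search over $J$ can be avoided. Given any pilot estimate $\tB$ with at most $s$ nonzero rows, computed from the same data if desired, the \emph{two-stage estimate} solves \eqref{eq:est} using only the variables selected by $\tB$. Both estimates satisfy
\begin{equation}\label{eq:basic}
\|Y-X\hB_r\|_F^2\le\|Y-X\tB\Pi\|_F^2\quad\text{for every rank $r$ projection }\Pi,
\end{equation}
where $\tB=\B$ in the case of \eqref{eq:est}. We put $\zeta=\|X(\tB-\B)\|_F^2/n$, so that $\zeta=0$ for \eqref{eq:est}.

\subsection{Oracle inequalities}

Fix a sequence $\mu=(\mu_j)$ with $\mu_1\ge\mu_2\ge\cdots\ge0$ and $\mu_j=0$ for $j>\bar s$. Let $\mathcal S_r(\mu)$ be the set of pairs $(\B,\Gamma)$ in Condition \ref{cond:model} whose signal eigenvalues satisfy
\[
\mu_j(A)\ge\mu_j\quad(j\le r),\qquad \mu_j(A)\le\mu_j\quad(j>r).
\]
Every pair belongs to the class defined by its own spectrum. When the two must be distinguished, $\tau_r$ refers to $\mu$ and $\tau_r(A)$ to the true signal.

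The rate has three terms. The first is
\[
\psi_r=\frac1n\Big\{r\tr\Sigma+s\sum_{k\le r}\lambda_k+\lambda_1s\log\frac{ep}{s}\Big\},
\]
and the second is $r\tau_r/n$. For the third, put $\theta=\mu_{r+1}$ and
\[
W=\{j:\theta/2\le\mu_j\le2\theta\},\qquad \gamma_k=\mu_{r+1-k}-\mu_{r+k}.
\]
We call $W$ the window, and $\gamma_k$ is the $k$-th gap across the cut. Let $W_1=\{j\in W:j\le r\}$, $W_2=\{j\in W:j>r\}$ and $d=\min(|W_1|,|W_2|)$. Define
\begin{equation}\label{eq:Phi}
\Phi_r=\sum_{k=1}^d\ \inf_{\eta>0}\Big\{\eta+\frac{\theta(\theta+\lambda_k)}{n}\sum_{j\in W}\frac1{|\mu_j-\theta|+\gamma_k+\eta}\Big\},
\end{equation}
with $\Phi_r=0$ if $\theta=0$. At $\eta=0$, the expression in braces has the form variance over gap that is familiar from perturbation theory. The infimum allows each gap to be widened by $\eta$ at the price $\eta$.

\begin{Condition}\label{cond:n}
$n\ge C_0s\log(ep/s)$, where $C_0$ is a sufficiently large absolute constant.
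\end{Condition}

\begin{Theorem}\label{thm:upper}
Let $1\le r\le q$, and let $\hB_r$ be the estimate \eqref{eq:est} or a two-stage estimate.
\begin{itemize}
\item[(a).] Under Conditions \ref{cond:model} and \ref{cond:n}, for all $(\B,\Gamma)\in\mathcal S_r(\mu)$,
\[
\E L(\hB_r)\le\tau_r(A)+C\Big\{\psi_r+\frac{r\tau_r}{n}+\Phi_r+(\E\zeta^2)^{1/2}\Big\}.
\]
\item[(b).] Suppose instead that $X$ is any nonrandom matrix, and set $\Gamma=X\trans X/n$. Then the same bound holds for every $n$, without the term $r\tau_r/n$ and with $\theta\lambda_k$ in place of $\theta(\theta+\lambda_k)$ in \eqref{eq:Phi}.
\end{itemize}
\end{Theorem}

Part (b) covers the fixed design setting of \citet{LuoQi} and needs no condition on $X$. The error of the pilot enters only additively. Hence a fast method, such as a thresholded group Lasso \citep{LPGT}, may be used for selection without any loss in $\Phi_r$.

\subsection{Minimax rates}

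Our main result is that the bound for \eqref{eq:est} cannot be improved for any $\mu$ or $\Sigma$.

\begin{Theorem}\label{thm:minimax}
Assume Conditions \ref{cond:model} and \ref{cond:n}, $2r\le s$ and $r\le q$. For every $\mu$ and every $\Sigma$,
\[
\inf_{\rank\hB\le r}\ \sup_{(\B,\Gamma)\in\mathcal S_r(\mu)}\big\{\E L(\hB)-\tau_r(A)\big\}\ \asymp\ \psi_r+\frac{r\tau_r}{n}+\Phi_r .
\]
The lower bound holds even if $\hB$ may use $\mu$ and $\Sigma$, is not required to be sparse, and the eigenvalues of $\Gamma$ are known to lie in $[1/2,3/2]$.
\end{Theorem}

The number of predictors and the total noise $\tr\Sigma$ enter only through $\psi_r$. Selecting variables and having many responses therefore cost no more than when the signal has rank exactly $r$. We give four special cases, writing $S_k=\sum_{i\le k}\sqrt{\lambda_i}$.

\emph{One gap.} If $\mu_r\ge(1+\delta)\mu_{r+1}$ with $\delta>0$, let $\eta\to0$ in \eqref{eq:Phi}. Since $|W|\le s$ and
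\begin{equation}\label{eq:count}
d\,|W|\,\theta\le2|W_1||W_2|\theta\le4r\tau_r,
\end{equation}
we get $\Phi_r\le(\psi_r+4r\tau_r/n)/\delta$. No other gap is needed, and the ratio $\mu_1/\mu_K$ plays no role.

\emph{No gap.} Dropping $|\mu_j-\theta|+\gamma_k$ from \eqref{eq:Phi} gives
\begin{equation}\label{eq:flat}
\Phi_r\le2\sqrt{|W|\theta/n}\,\big(d\sqrt\theta+S_d\big).
\end{equation}
The two sides agree within a factor $\sqrt2$ when the $\mu_j$ in the window are equal.

\emph{Polynomial decay.} Let $\mu_j=j^{-\alpha}$ for $j\le\bar s$, with $\alpha>1$, $2r\le\bar s$ and $\Sigma=\sigma^2I$. With constants depending on $\alpha$, we have $|W|\le Cr$ and $|\mu_j-\theta|+\gamma_k\ge c\theta(|j-r-1|+k)/r$ in the window. So $\Phi_r\le Cr^2(\theta+\sigma^2)/n$, and the minimax rate is $\psi_r+r^{2-\alpha}/n$ for all such $r$, although the relative gap at the cut is only of order $1/r$.

\emph{No noise.} If $\Sigma=0$, the rank $r$ matrix of \citet{LuoQi} is a solution to \eqref{eq:est}, and it amounts to PCA of the signal vectors. In this case the proof of the lower bound keeps $\B$ fixed. Hence $r\tau_r/n+\Phi_r$ is also the minimax excess reconstruction error of Gaussian PCA over these spectral classes, in dimension at most $cn$.

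\section{Choice of the number of components}

Suppose that we wish to predict as well as the best $k$ components, and are willing to extract $m$ more. For $0<\tau\le\infty$, define
\[
\mathcal R(k,m,\tau)=\inf_{\rank\hB\le k+m}\ \sup_{(\B,\Gamma):\ \tau_k(A)\le\tau}\big\{\E L(\hB)-\tau_k(A)\big\}.
\]
For $\tau=\infty$, the only restriction on the signal is row sparsity.

\begin{Theorem}\label{thm:spare}
Assume Conditions \ref{cond:model} and \ref{cond:n}, $4k\le\bar s$ and $0\le m\le k$. There are absolute constants $c_1,C_1>0$ such that the following hold for every $\Sigma$.
\begin{itemize}
\item[(a).] For $\tau<\infty$,
\[
\mathcal R(k,0,\tau)\asymp\psi_k+\sqrt{\frac{k\tau}{n}\Big(\tau+\max_{i\le k}i\lambda_i\Big)} .
\]
\item[(b).] If $m\le c_1k\sqrt{\bar s/n}$, then $\mathcal R(k,m,\infty)=\infty$.
\item[(c).] If $m\ge C_1k\sqrt{\bar s/n}$, then
\[
\mathcal R(k,m,\infty)\asymp\psi_k+\frac{\bar s}{mn}\Big(\sum_{i\le k}\sqrt{\lambda_i}\Big)^2 .
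\]
\end{itemize}
The rates in (a) and (c) are attained by the estimate \eqref{eq:est} with $r=k+m$.
\end{Theorem}

The slow term in (a) involves none of $p$, $q$ and $s$. By (c), one spare component removes it as soon as $n\ge C_1^2k^2\bar s$. The reason is that the cut is expensive to locate only when the eigenvalues near it are large, and in that case a spare component captures a large amount of signal.

Part (c) also says how many spare components bring the error down to $\psi_k$, the risk for a signal of rank exactly $k$. The answer is, in order of magnitude,
\[
1+k\sqrt{\bar s/n}+\frac{\bar sS_k^2}{n\psi_k},
\]
where the last term is read as zero if $\Sigma=0$. This is at most of order $k$, because $S_k^2\le k\sum_{i\le k}\lambda_i$, and it can be far smaller. For white noise with $q\ge ks$ and $n\ge C_1^2k^2s$, one spare component is necessary and sufficient.

\section{Discussion}

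We have determined the cost of learning the best lower rank predictor without assuming that the signal has low rank or a separated spectrum. Beyond the cost in the exactly low rank model, it consists of the design term $r\tau_r/n$ and of a term that depends on the signal only through the eigenvalues within a factor two of the cut. A few spare components make the error of order $1/n$ uniformly in the signal.

The results have three limitations. The proofs use Gaussian distributions. The lower bound is over the class $\mathcal S_r(\mu)$, and at an individual signal with exact ties the excess error can be smaller. Finally, the term $\psi_r$ is attained by a search over subsets. We do not claim that a polynomial time pilot estimate attains it.

\appendix
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix A: Proofs of theorems}

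Matrices on the response space are written in the basis $(u_j)$. The subscripts 1 and 2 refer to the blocks $j\le r$ and $j>r$. Put $a_j=|\mu_j-\theta|$. For $v_1\ge v_2\ge\cdots\ge0$, let
\[
\varphi(v)=\sum_{k=1}^d\inf_{\eta>0}\Big\{\eta+\sum_{j\in W}\frac{v_k}{a_j+\gamma_k+\eta}\Big\}.
\]
This function is increasing in $v$, and $\varphi(tv)\le\max(1,t)\varphi(v)$. Adding the two values of $\eta$ shows that $\varphi(v+v')\le\varphi(v)+\varphi(v')$. Therefore
\begin{equation}\label{eq:twoparts}
\Phi_r\asymp\varphi(v^{\rm des})+\varphi(v^{\rm noi}),\qquad v^{\rm des}_k=\theta^2/n,\quad v^{\rm noi}_k=\theta\lambda_k/n .
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}

Keep $\theta$ fixed, and replace $\mu$ by the true spectrum in the definitions of $\tau_r$, $W$, $d$, $a_j$ and $\gamma_k$. The window shrinks and the $a_j$ and $\gamma_k$ grow, so $\tau_r$ and $\varphi$ can only decrease. We may thus let $\mu_j$ denote the true eigenvalues, provided that we use only $\mu_r\ge\theta\ge\mu_{r+1}$. We prove (a) in four steps and obtain (b) at the end.

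\medskip\noindent{\bf $\bullet$ Step 1: Control the search over subsets.}

Let $\Psi$ and $\kappa$ be the smallest numbers such that
\[
\ip{E}{XM}^2\le n\Psi\|XM\|_F^2,\qquad \|\Gamma^{1/2}b\|_2^2\le\kappa\|Xb\|_2^2/n
\]
for all matrices $M$ of rank at most $5r$ with at most $2s$ nonzero rows, and all vectors $b$ with at most $2s$ nonzero entries.

\begin{Lemma}\label{lem:search}
For every $X$, $\E(\Psi\mid X)\le C\psi_r$. Under Conditions \ref{cond:model} and \ref{cond:n}, $\E\kappa^4\le C$.
\end{Lemma}

Write $X\B=TA^{1/2}$, where the first $K$ columns of $T$ have independent $N(0,1)$ entries and the others vanish. Let $R$ equal $T\trans T/n-I$ on the first $K$ coordinates and zero elsewhere. The event $\Omega=\{\|R\|\le1/28\}$ has $P(\Omega^c)\le2e^{-cn}$, because $K\le s\le n/C_0$.

Let $\widehat\tau=\|X\B(I-\Pi_*)\|_F^2/n$, so that $\E\widehat\tau^2\le3\tau_r^2$. Put $b_1=\|X(\hB_r-\B)\|_F/\sqrt n$ and $b_2=\|X(\tB\Pi_*-\B)\|_F/\sqrt n$. Then $b_2^2\le\widehat\tau+\zeta$, and \eqref{eq:basic} gives $b_1^2\le b_2^2+2\sqrt\Psi(b_1+b_2)$. Hence $b_1\le b_2+2\sqrt\Psi$ and
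\[
L(\hB_r)\le\kappa(2\widehat\tau+2\zeta+8\Psi).
\]
If $\theta=0$, then $\widehat\tau=0$, and the theorem follows from Lemma \ref{lem:search}. In general, H\"older's inequality gives
\[
\E\{L(\hB_r)1_{\Omega^c}\}\le C\{e^{-cn}\tau_r+(\E\zeta^2)^{1/2}+\psi_r\},
\]
and $e^{-cn}\le Cr/n$. From now on, $\theta>0$ and we work on $\Omega$.

\medskip\noindent{\bf $\bullet$ Step 2: Reduce to the choice of a projection.}

Let $\hP$ be a rank $r$ projection with $\hB_r\hP=\hB_r$. Put $\Delta=\hP-\Pi_*$, $f=f(\hP)$ and
\[
H=A^{1/2}RA^{1/2}+(A^{1/2}T\trans E+E\trans TA^{1/2})/n .
\]
If $M=M\Pi$ for a projection $\Pi$, and $N=X(M-\B\Pi)/\sqrt n$, then expanding the square gives
\[
\|Y-XM\|_F^2/n=\|E\|_F^2/n+\ip{A+H}{I-\Pi}+\|N\|_F^2-2\ip{E}{N}/\sqrt n .
\]
For $M=\tB\Pi$ with $\rank\Pi=r$, the last two terms add up to at most $2\zeta+\Psi$. For $M=\hB_r$ and $\Pi=\hP$, write $\widehat N$ for $N$. Then they add up to at least $\max(-\Psi,\|\widehat N\|_F^2/2-2\Psi)$. Applying \eqref{eq:basic} with $\hP$ and then with $\Pi_*$, we obtain
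\begin{equation}\label{eq:reduce}
\|\widehat N\|_F^2\le4\zeta+6\Psi,\qquad f\le2\zeta+2\Psi+\ip{H}{\Delta}.
\end{equation}
By \eqref{eq:split}, $L(\hB_r)-\tau_r\le\kappa\|\widehat N\|_F^2+f$. By Lemma \ref{lem:search}, the first term has expectation at most $C\{(\E\zeta^2)^{1/2}+\psi_r\}$. It remains to bound $f$.

\medskip\noindent{\bf $\bullet$ Step 3: Remove the eigenvalues outside the window.}

For $j\notin W$ we have $a_j\ge\max(\mu_j,\theta)/2$. Let $\Delta^\circ$ be $\Delta$ with its $W\times W$ block set to zero. It has rank at most $4r$. If $i$ and $j$ are not both in $W$, then $a_i+a_j\ge\mu_i/2$. So \eqref{eq:f} gives
\begin{equation}\label{eq:far}
\|A^{1/2}\Delta^\circ\|_F^2\le4f,\qquad \sum_{j\notin W}\max(\mu_j,\theta)|\Delta_{jj}|\le2f .
\end{equation}
Let $P=(\Pi_*)_{WW}$, and let $\mathcal Q$ be the set of symmetric matrices $Q$ on $\mathbb R^W$ with $0\preceq Q\preceq I$ and $\tr Q=|W_1|$. Since $\tr\Delta=0$, \eqref{eq:far} shows that $\tr\hP_{WW}$ differs from $|W_1|$ by at most $2f/\theta$. If the trace is too large, scale $\hP_{WW}$ down. If it is too small, raise its $|W_1|$ largest eigenvalues towards one. In either case we get $Q\in\mathcal Q$ such that $\Delta'=\hP_{WW}-Q$ has rank at most $r$, $\|\Delta'\|\le1$ and $\|\Delta'\|_*\le2f/\theta$. Thus
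\begin{equation}\label{eq:three}
\Delta=\Delta^\circ+\Delta'+(Q-P),\qquad \|A^{1/2}\Delta'\|_F^2\le4f,\qquad \ip{A_{WW}}{P-Q}\le3f .
\end{equation}
For the last inequality, replace $A_{WW}$ by $A_{WW}-\theta I$, whose norm is at most $\theta$, and use \eqref{eq:f}.

We now bound $\ip{H}{\Delta^\circ+\Delta'}$. On $\Omega$, by the definition of $\Psi$, the part involving $E$ is
\[
2\ip{E}{X\B(\Delta^\circ+\Delta')}/n\le C\sqrt\Psi\,\|A^{1/2}(\Delta^\circ+\Delta')\|_F\le C\sqrt{\Psi f}.
\]
Also, $\ip{A^{1/2}RA^{1/2}}{\Delta'}\le4\|R\|f$. To treat $\ip{A^{1/2}RA^{1/2}}{\Delta^\circ}$, note that for $M\succeq0$ and a projection $F$,
\begin{equation}\label{eq:nuclear}
\|M-(I-F)M(I-F)\|_*\le\|FM\|_*+\|(I-F)MF\|_*\le2\sqrt{\tr(FM)\tr M}.
\end{equation}
The second inequality follows by writing $M=M^{1/2}M^{1/2}$. We take $F$ to select the coordinates outside $W$, and consider the blocks in turn.
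\begin{itemize}
\item By \eqref{eq:far}, the two off-diagonal blocks contribute at most $4\sqrt f\,\|R_{12}A_2^{1/2}\|_F$.
\item The matrix $M=-A_1^{1/2}\Delta_{11}A_1^{1/2}\succeq0$ has $\tr(FM)\le2f$ and $\tr M=f+\ip{A_2}{\hP_{22}}\le f+\tau_r$. By \eqref{eq:nuclear}, the first diagonal block contributes at most $3\|R_{11}\|(f+\sqrt{f\tau_r})$.
\item The matrix $M=\Delta_{22}\succeq0$ has $\tr(FM)\le2f/\theta$ and $\tr M\le r$. The second diagonal block contributes at most $3\|A_2^{1/2}R_{22}A_2^{1/2}\|\sqrt{fr/\theta}$.
\end{itemize}
Define
\[
Z=\|R_{12}A_2^{1/2}\|_F^2+\tau_r\|R_{11}\|^2+(r/\theta)\|A_2^{1/2}R_{22}A_2^{1/2}\|^2 .
\]
On $\Omega$, we have shown that
\[
\ip{H}{\Delta^\circ+\Delta'}\le7\|R\|f+C\sqrt{f(\Psi+Z)}\le f/2+C(\Psi+Z).
\]
The first term of $Z$ has mean $r\tau_r/n$. For the other two we use the following bound of \citet{KL}: if $\widehat\Lambda$ is the sample second moment matrix of $n$ independent $N(0,\Lambda)$ vectors and $\rank\Lambda\le n$, then $\E\|\widehat\Lambda-\Lambda\|^2\le C\|\Lambda\|\tr\Lambda/n$. With $\Lambda=I_r$ and $\Lambda=A_2$, it gives $\E Z\le Cr\tau_r/n$.

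For a square matrix $G$ on $\mathbb R^W$, let
\[
\omega(G)=\max_{Q\in\mathcal Q}\{\ip{G}{Q-P}-\ip{A_{WW}}{P-Q}\}.
\]
This function is convex and nonnegative. By \eqref{eq:reduce}, $f/2\le C(\zeta+\Psi+Z)+\ip{H_{WW}}{Q-P}$. Subtracting $f/4$ and using \eqref{eq:three}, we get, on $\Omega$,
\begin{equation}\label{eq:offset}
f\le C\{\zeta+\Psi+Z+\omega(12H_{WW})\}.
\end{equation}

\medskip\noindent{\bf $\bullet$ Step 4: Bound the contribution of the window.}

\begin{Lemma}\label{lem:window}
Let $G$ be a square matrix on $\mathbb R^W$ with independent $N(0,\Lambda)$ rows. If the $k$-th largest eigenvalue of $\Lambda$ is at most $v_k$ for every $k$, where $v_1\ge v_2\ge\cdots$, then $\E\omega(G)\le C\varphi(v)$.
\end{Lemma}

Since $\omega(G)$ depends only on the symmetric part of $G$, convexity gives
\begin{equation}\label{eq:halves}
2\omega(12H_{WW})\le\omega(24A_{WW}^{1/2}R_{WW}A_{WW}^{1/2})+\omega(48A_{WW}^{1/2}T_W\trans E_W/n).
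\end{equation}
Given $T$, the last argument is a centered Gaussian matrix. Its covariance is dominated by that of the matrix in Lemma \ref{lem:window} with $\Lambda=C\theta\|T_W\|^2n^{-2}\Sigma_{WW}$. By Jensen's inequality, enlarging the covariance increases the mean of a convex function. The $k$-th eigenvalue of $\Sigma_{WW}$ is at most $\lambda_k$. So the last term in \eqref{eq:halves} has mean at most
\[
C\,\E(1+\|T_W\|^2/n)\,\varphi(v^{\rm noi})\le C\varphi(v^{\rm noi}).
\]
For the other term, let $T'$ be an independent copy of $T_W$. By Jensen's inequality, we may replace $nR_{WW}$ by
\[
T_W\trans T_W-(T')\trans T'=T_+\trans T_-+T_-\trans T_+,\qquad T_\pm=(T_W\pm T')/\sqrt2 .
\]
The matrices $T_+$ and $T_-$ are independent and standard Gaussian. This is the previous case, with $T_+$ for $T_W$ and $T_-A_{WW}^{1/2}$ for $E_W$. As $\|A_{WW}\|\le2\theta$, the mean is at most $C\varphi(v^{\rm des})$. Together with \eqref{eq:offset} and \eqref{eq:twoparts}, this proves (a).

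In (b), the first $K$ columns of $T/\sqrt n$ are orthonormal. So $R=0$, $Z=0$, $\kappa\le1$ and $\|T_W\|^2\le n$. The event $\Omega$ is certain, and the first term on the right of \eqref{eq:halves} vanishes. The same argument gives (b). \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

The upper bound is Theorem \ref{thm:upper}(a). Let $\mathcal R$ denote the minimax excess error.

\medskip\noindent{\bf $\bullet$ Step 1: The term $\psi_r$.}

Take $\Gamma=I$. Let $w_1,w_2,\dots$ be the ordered eigenvectors of $\Sigma$, let $e_i$ be the coordinate vectors of $\mathbb R^p$, and let $\B_0=t\sum_{i\le r}e_iw_i\trans$. Consider the three families
\[
\B_0+\sum_{i\le r,\,k\le q}\pm c\sqrt{\lambda_k/n}\,e_iw_k\trans,\qquad
\B_0+\sum_{i\le s,\,k\le r}\pm c\sqrt{\lambda_k/n}\,e_iw_k\trans,\qquad
\B_0+\beta w_1\trans,
\]
where $\beta$ has at most $s-r$ nonzero entries, none among the first $r$. All these matrices have rank at most $r$. For large $t$, they belong to $\mathcal S_r(\mu)$ and have $\tau_r(A)=0$.

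The Kullback--Leibler divergence between two members of a family is
\[
\frac n2\sum_{k:\lambda_k>0}\|(\B-\B')w_k\|_2^2/\lambda_k,
\]
as in a Gaussian sequence model. Assouad's lemma \citep[Chapter 2]{Tsybakov} gives the lower bounds $cr\tr\Sigma/n$ and $cs\sum_{k\le r}\lambda_k/n$ for the first two families. The usual Fano argument for sparse vectors \citep{RWY} gives $c\lambda_1(s-r)\log\{e(p-r)/(s-r)\}/n$ for the third. Since $s\ge2r$, we get $\mathcal R\ge c\psi_r$. This step applies to estimates of any rank.

From now on $\theta>0$, as otherwise we are done. Let $K$ be the number of nonzero $\mu_j$, and let $A=\diag(\mu_j)$ be the reference covariance.

\medskip\noindent{\bf $\bullet$ Step 2: A lower bound for choosing a projection.}

For a nonnegative array $v=(v_{ij})$, $i\le r<j\le K$, define
\[
V(v)=\max_z\sum_{i\le r<j\le K}\big\{2\sqrt{v_{ij}z_{ij}}-(\mu_i-\mu_j)z_{ij}\big\},
\]
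where $z$ ranges over nonnegative arrays whose row and column sums are at most one. The function $V$ is increasing. For $0<t\le1$,
\begin{equation}\label{eq:scale}
tV(v)\le V(tv)\le\sqrt t\,V(v).
\end{equation}
The first inequality follows on replacing $z$ by $tz$, and the second holds term by term.

Let $\xi=(\xi_{ij})$ be independent random signs. Let $H_\xi$ be the symmetric matrix with entries $\sqrt{v_{ij}}\xi_{ij}$ in positions $(i,j)$ and $(j,i)$, $i\le r<j\le K$, and zeros elsewhere. Two sign arrays are neighbors if they differ in one entry.

\begin{Lemma}\label{lem:test}
Let $\epsilon=10^{-4}$, and let $\mathcal G$ be a set of sign arrays with $P(\xi\notin\mathcal G)\le\epsilon$. Suppose that the laws of the data at any two neighbors in $\mathcal G$ are within $\epsilon$ in total variation. Put $A_\xi=A+H_\xi1\{\xi\in\mathcal G\}$. Then every rank $r$ projection $\hP$ computed from the data satisfies
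\[
\E\Big\{\sum_{j\le r}\mu_j(A_\xi)-\ip{A_\xi}{\hP}\Big\}\ge V(v)/16 .
\]
\end{Lemma}

\begin{Lemma}\label{lem:weights}
Given a sequence $v_1\ge\cdots\ge v_d\ge0$, define the arrays $v^+_{r+1-k,\,j}=v_k$ for $j\in W_2$ and $v^-_{i,\,r+k}=v_k$ for $i\in W_1$, where $k\le d$ and all other entries are zero. Then $\max\{V(v^+),V(v^-)\}\ge\varphi(v)/16$.
\end{Lemma}

By \eqref{eq:split}, when the signal covariance is $A_\xi$, the excess error of any estimate of rank at most $r$ is at least the quantity in braces in Lemma \ref{lem:test}, for a suitable $\hP$. We apply this to two families. In both, $h=c_0/\sqrt n$ with a small absolute constant $c_0\le1$.

\medskip\noindent{\bf $\bullet$ Step 3: Perturb the design.}

Fix $\B=\sum_{j\le K}\sqrt{\mu_j}e_ju_j\trans$, and let $\mathcal G=\{\xi:h\|\xi\|\le1/2\}$. Let $\Gamma$ be the identity, with $h\xi_{ij}1\{\xi\in\mathcal G\}$ added in positions $(i,j)$ and $(j,i)$. Its eigenvalues lie in $[1/2,3/2]$, and the signal covariance is $A_\xi$ with $v_{ij}=h^2\mu_i\mu_j$. The diagonal blocks of $A_\xi$ are $A_1$ and $A_2$. By Cauchy's interlacing theorem, $(\B,\Gamma)\in\mathcal S_r(\mu)$.

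Since $\E\|\xi\|\le C\sqrt K\le C\sqrt n$, Markov's inequality gives $P(\xi\notin\mathcal G)\le Cc_0$. For neighbors in $\mathcal G$, the Kullback--Leibler divergence is at most $Cn\|\Gamma-\Gamma'\|_F^2\le Cc_0^2$. By Pinsker's inequality, Lemma \ref{lem:test} applies. With \eqref{eq:scale}, the average excess error is at least $cV\big((\mu_i\mu_j/n)\big)$.

The array $z_{ij}=\mu_j/(n\mu_i)$ is feasible and shows that this value of $V$ is at least $r\tau_r/n$. Also, $\mu_i\mu_j\ge\theta^2/2$ on $W_1\times W_2$, so Lemma \ref{lem:weights} shows that it is at least $c\varphi(v^{\rm des})$. Thus the average excess error over this family is at least
\begin{equation}\label{eq:lowdes}
c\{r\tau_r/n+\varphi(v^{\rm des})\}.
\end{equation}

\medskip\noindent{\bf $\bullet$ Step 4: Perturb the coefficients.}

Take $\Gamma=I$ and $\B=\sum_{j\le K}\sqrt{\mu_j}e_ju_j\trans+\Xi$, and apply Lemma \ref{lem:weights} to $v^{\rm noi}$. If $V(v^+)\ge V(v^-)$, choose the basis so that $u_{r+1-k}=w_k$ for $k\le d$, and let
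\[
\Xi=h\sum_{k\le d}\sum_{j\in W_2}\sqrt{\lambda_k}\,\xi_{r+1-k,\,j}\,e_jw_k\trans .
\]
Otherwise, choose $u_{r+k}=w_k$ and $\Xi=h\sum_{k\le d}\sum_{i\in W_1}\sqrt{\lambda_k}\,\xi_{i,\,r+k}\,e_iw_k\trans$.

In both cases, $\B$ is block triangular with diagonal blocks $A_1^{1/2}$ and $A_2^{1/2}$. It contains $A_1^{1/2}$ as a submatrix, and deleting either its first $r$ rows or its first $r$ columns leaves only $A_2^{1/2}$. By the interlacing of singular values, $(\B,I)\in\mathcal S_r(\mu)$.

The signal covariance is $A+H_\xi+\Xi\trans\Xi$, where the array defining $H_\xi$ is at least $c_0^2/2$ times the chosen array $v^\pm$. The last term is nonnegative definite, with trace $\|\Xi\|_F^2\le h^2s\sum_{k\le r}\lambda_k\le\psi_r$. So it lowers the quantity in Lemma \ref{lem:test} by at most $\psi_r$. Neighbors have Kullback--Leibler divergence at most $2nh^2$, and the lemma applies with $\mathcal G$ the set of all sign arrays. The average excess error over this family is therefore at least
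\begin{equation}\label{eq:lownoi}
c\varphi(v^{\rm noi})-\psi_r .
\end{equation}
A convex combination of Step 1, \eqref{eq:lowdes} and \eqref{eq:lownoi}, with a small weight on the last, gives the theorem by \eqref{eq:twoparts}. \qed

\subsection{Proof of Theorem \ref{thm:spare}}

\noindent{\bf Part (a).} Let $r=k$ and $\lambda^*=\max_{i\le k}i\lambda_i$. Apply Theorem \ref{thm:upper} with the true spectrum. We have $d\theta\le2\tau$ and $S_d\le2\sqrt{d\lambda^*}$. So \eqref{eq:count} and \eqref{eq:flat} give
\[
\Phi_k\le2\sqrt{d|W|\theta/n}\,(\sqrt{2\tau}+2\sqrt{\lambda^*})\le C\sqrt{k\tau(\tau+\lambda^*)/n}.
\]
The term $k\tau/n$ is smaller, since $k\le n$.

For the lower bound, choose $i\le k$ with $i\lambda_i=\lambda^*$. Let $\mu_j=\tau/i$ for $j\le k+i$ and $\mu_j=0$ afterwards. Every member of $\mathcal S_k(\mu)$ has $\tau_k(A)\le\tau$. Here $d=i$, $|W|\ge k$ and $S_d\ge i\sqrt{\lambda_i}$. The bound \eqref{eq:flat} is sharp for this spectrum, so $\Phi_k\ge\sqrt{k\tau/n}\,(\sqrt\tau+\sqrt{\lambda^*})$. Theorem \ref{thm:minimax} completes the proof of (a).

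\medskip\noindent{\bf Parts (b) and (c).} Let $r=k+m\le2k$, so that $\psi_r\le2\psi_k$ and $S_r\le2S_k$. For any signal, with $\theta=\mu_{r+1}$, we have $\tau_k-\tau_r\ge m\theta$ and $\tau_r\le\bar s\theta$. If $\theta>0$, we also have $|W|\le\bar s\le n$. By Theorem \ref{thm:upper} and \eqref{eq:flat},
\[
\E L(\hB_r)-\tau_k\le C\psi_k+Ck\theta\sqrt{\bar s/n}+CS_k\sqrt{\bar s\theta/n}-m\theta .
\]
If $C_1$ is large, the second term is at most $m\theta/2$. Maximizing the rest over $\theta$ gives the upper bound in (c).

For the lower bounds, use the two families of Section A.2 with $\mu_1=\cdots=\mu_{\bar s}=\theta$. Then $d=r$, $\varphi(v^{\rm des})=2r\theta\sqrt{\bar s/n}$ and $\varphi(v^{\rm noi})=2S_r\sqrt{\bar s\theta/n}$.

In the family of Step 3, all signal eigenvalues are at most $3\theta/2$, so $\tau_k(A)-\tau_r(A)\le3m\theta/2$. By \eqref{eq:lowdes},
\[
\mathcal R(k,m,\infty)\ge\theta\big(ck\sqrt{\bar s/n}-3m/2\big).
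\]
Letting $\theta\to\infty$ proves (b).

In the family of Step 4, the $j$-th singular value of $\B$ is at most $\sqrt\theta$ plus that of $\Xi$. So $\tau_k(A)-\tau_r(A)\le2m\theta+2\psi_r$, and by \eqref{eq:lownoi},
\[
\mathcal R(k,m,\infty)\ge\sup_{\theta>0}\big\{cS_k\sqrt{\bar s\theta/n}-2m\theta\big\}-C\psi_k=\frac{c^2\bar sS_k^2}{8mn}-C\psi_k .
\]
Step 1, applied with rank $k$, gives $\mathcal R(k,m,\infty)\ge c\psi_k$. A convex combination of these two bounds proves (c). \qed

\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix B: Proofs of technical lemmas}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
We have $M-\B=(M-\B\Pi)\Pi-\B(I-\Pi)$, and the two parts have orthogonal row spaces. Since $\ip{A}{I-\Pi}=\tau_r+f(\Pi)$, this gives \eqref{eq:split}. Next, $\tr\Delta=0$, $\Delta_{jj}\le0$ for $j\le r$, and $\Delta_{jj}\ge0$ for $j>r$. So $f(\Pi)=-\sum_j(\mu_j-\theta)\Delta_{jj}=\sum_ja_j|\Delta_{jj}|$. Finally,
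\[
(\Delta^2)_{jj}=\Pi_{jj}+(\Pi_*)_{jj}-2\Pi_{jj}(\Pi_*)_{jj}=|\Delta_{jj}|,
\]
and the last equality in \eqref{eq:f} follows from the symmetry of $\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:search}]
There are at most $(ep/s)^{2s}$ sets $J$ of size $\min(2s,p)$. Fix one, and let $G$ consist of the coordinates of $E$ in an orthonormal basis of the column space of $X_J$. It has at most $2s$ independent $N(0,\Sigma)$ rows. Split $G$ into $G'$, its part along the first $r$ eigenvectors of $\Sigma$, and the remainder $G''$. Then
\[
\sup\{\ip{G}{N}:\|N\|_F\le1,\ \rank N\le5r\}\le\|G'\|_F+\sqrt{5r}\,\|G''\| .
\]
We have $\E\|G'\|_F^2\le2s\sum_{k\le r}\lambda_k$, and Chevet's inequality gives $\E\|G''\|\le\sqrt{\tr\Sigma}+\sqrt{2s\lambda_r}$. Since $r\lambda_r\le\sum_{k\le r}\lambda_k$, the supremum has mean at most $C\sqrt{n\psi_r}$. It is a $\sqrt{\lambda_1}$-Lipschitz function of a standard Gaussian matrix. Gaussian concentration and a union bound over $J$ give the first claim.

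For the second, write $X_J=G\Gamma_{JJ}^{1/2}$ with $G$ standard Gaussian. Since $n-|J|\ge n/2$, Proposition 10.4 of \citet{HMT} gives
\[
P\{n/\sigma_{\min}^2(G)\ge4e^2t^2\}\le t^{-n/2},\qquad t\ge1 .
\]
There are at most $e^n$ sets $J$. So $P(\kappa>4e^2t^2)\le(e^2/t)^{n/2}$, and integration bounds $\E\kappa^4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
If $d=0$, then $\mathcal Q=\{P\}$ and there is nothing to prove. The maximum defining $\omega$ is attained at an extreme point of $\mathcal Q$, that is, at a projection $Q$ of rank $|W_1|$. Put $\Delta=Q-P$ and $D=\diag(a_j:j\in W)$. As in Lemma \ref{lem:identity}, $f:=\ip{A_{WW}}{P-Q}=\ip{D}{\Delta^2}$.

\emph{Ordering the principal planes.} By the decomposition of two subspaces into principal angles, $\Delta=\sum_{l\le d}\Delta_l$. Here $\Delta_l$ acts on the plane spanned by $\alpha_l\in\mathbb R^{W_1}$ and $\beta_l\in\mathbb R^{W_2}$, these $2d$ vectors are orthonormal, and $\Delta_l$ has eigenvalues $\pm t_l$ on its plane, with $0\le t_l\le1$. Therefore
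\[
f=\sum_lt_l^2b_l,\qquad b_l=\alpha_l\trans D\alpha_l+\beta_l\trans D\beta_l .
\]
Number the planes so that $b_l$ is nondecreasing. By Ky Fan's minimum principle, applied on $W_1$ and on $W_2$,
\[
lb_l\ge b_1+\cdots+b_l\ge\gamma_1+\cdots+\gamma_l\ge(l/2)\gamma'_l,\qquad\text{where }\gamma'_l=\gamma_{\lceil l/2\rceil}.
\]
Since $\|\Delta_l\|_F^2=2t_l^2$, it follows that
\begin{equation}\label{eq:planes}
\sum_l\gamma'_l\|\Delta_l\|_F^2\le4f .
\end{equation}

\emph{Splitting the noise.} Write $G=\sum_k\sqrt{\ell_k}\,g_ko_k\trans$, where $(\ell_k,o_k)$ are the ordered eigenpairs of $\Lambda$ and the $g_k$ are independent standard Gaussian vectors. Let $F_k$ be the projection onto the coordinates with $a_j>\gamma'_k$ if $k\le d$, and let $F_k=0$ if $k>d$. For $k,l\le d$, define
\[
y_k=F_k\Delta o_k+(I-F_k)\sum_{l>k}\Delta_lo_k,\qquad
G_l=\sum_{k\ge l}\sqrt{\ell_k}\,(I-F_k)g_ko_k\trans .
\]
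Then
\begin{equation}\label{eq:noisesplit}
\ip{G}{\Delta}=\sum_{k\le d}\sqrt{\ell_k}\,g_k\trans y_k+\sum_{l\le d}\ip{G_l}{\Delta_l}.
\end{equation}
The matrices $G_l$ do not depend on $Q$, and ${\rm Var}\ip{G_l}{N}\le v_l\|N\|_F^2$ for every $N$.

\emph{Splitting the excess error.} Fix any $\eta_1,\dots,\eta_d>0$, and let $D_k=D+(\gamma'_k+\eta_k)I$. We have $\|y_k\|_2^2\le2$, and the $\Delta_l$ have orthogonal ranges. So
\[
y_k\trans D_ky_k\le2\|D^{1/2}\Delta o_k\|_2^2+2\gamma'_k\sum_{l>k}\|\Delta_lo_k\|_2^2+2\eta_k .
\]
Sum over $k$, and use $\gamma'_k\le\gamma'_l$ for $l>k$ together with \eqref{eq:planes}. This gives $\sum_ky_k\trans D_ky_k\le10f+2\sum_k\eta_k$. By \eqref{eq:planes} again, $\sum_l\ip{D_l}{\Delta_l^2}\le5f+2\sum_l\eta_l$. Combining these two bounds with \eqref{eq:noisesplit},
\begin{equation}\label{eq:separate}
\ip{G}{\Delta}-f\le\sum_{k\le d}\Big[\eta_k+\Big\{\sqrt{\ell_k}\,g_k\trans y_k-\frac{y_k\trans D_ky_k}{15}\Big\}+\Big\{\ip{G_k}{\Delta_k}-\frac{\ip{D_k}{\Delta_k^2}}{15}\Big\}\Big].
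\end{equation}

\emph{Maximizing each term.} The supremum of the first braces over $y_k$ has mean $(15/4)\ell_k\tr D_k^{-1}$. For the second, let $\chi(y)=yy\trans/\|y\|_2$, with $\chi(0)=0$. Differentiation shows that $\|\chi(y)-\chi(y')\|_F\le3\|y-y'\|_2$. By the spectral decomposition, $\Delta_k=\chi(y)-\chi(y')$ for some vectors with $\ip{D_k}{\Delta_k^2}=y\trans D_ky+(y')\trans D_ky'$.

The Sudakov--Fernique inequality \citep[Theorem 2.2.3]{AdlerTaylor} states that, of two Gaussian processes with the same mean function, the one with the larger increment variances has the larger expected supremum. With $g$ standard Gaussian, it gives
\[
\E\sup_{\|y\|_2\le1}\Big\{\pm\ip{G_k}{\chi(y)}-\frac{y\trans D_ky}{15}\Big\}\le\E\sup_y\Big\{3\sqrt{v_k}\,g\trans y-\frac{y\trans D_ky}{15}\Big\}=\frac{135}4v_k\tr D_k^{-1}.
\]
By \eqref{eq:separate}, $\E\omega(G)\le C\sum_{k\le d}(\eta_k+v_k\tr D_k^{-1})$. Now take the infimum over each $\eta_k$. Since $v_k\le v_{\lceil k/2\rceil}$, the $k$-th summand is at most the $\lceil k/2\rceil$-th summand of $\varphi(v)$. The sum is therefore at most $2\varphi(v)$.
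\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Write $V=V(v)$, and let $f$ be defined from the reference matrix $A$. Let $\Pi$ be a random rank $r$ projection. Let $F$ be a random symmetric matrix, supported on the same positions as $H_\xi$, with $\E F_{ij}^2\le tv_{ij}$ for some $t\le1$. The array $z_{ij}=\E\Pi_{ij}^2$ is feasible for $V$. By \eqref{eq:f}, $f(\Pi)\ge\sum_{i\le r<j}(\mu_i-\mu_j)\Pi_{ij}^2$. The Cauchy--Schwarz inequality and \eqref{eq:scale} give
\begin{equation}\label{eq:gain}
\E\{\ip{F}{\Pi}-f(\Pi)\}\le V(tv)\le\sqrt t\,V .
\end{equation}

\emph{What an estimate can gain.} Let $F$ be the conditional mean of $A_\xi-A$ given the data, and let $m_{ij}$ be that of $\xi_{ij}1\{\xi\in\mathcal G\}$. Pair the sign arrays that differ only at $(i,j)$. The pairs inside $\mathcal G$ contribute at most $\epsilon$ to $\E|m_{ij}|$, by the assumption on total variation. The other pairs contribute at most $P(\xi\notin\mathcal G)$. Hence $\E m_{ij}^2\le\E|m_{ij}|\le2\epsilon$, and \eqref{eq:gain} gives
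\begin{equation}\label{eq:estgain}
\E\ip{A_\xi}{\hP}-\sum_{j\le r}\mu_j=\E\{\ip{F}{\hP}-f(\hP)\}\le\sqrt{2\epsilon}\,V .
\end{equation}

\emph{What can be gained by knowing $\xi$.} Let $z$ attain $V$, and let $U$ be the $r\times(K-r)$ matrix with entries $U_{ij}=\xi_{ij}\sqrt{z_{ij}}/4$. Let $Q$ be the projection onto $\{(x,U\trans x):x\in\mathbb R^r\}$. Its blocks are
\[
Q_{11}=(I+UU\trans)^{-1},\qquad Q_{12}=Q_{11}U,\qquad Q_{22}=U\trans Q_{11}U .
\]
As $I-Q_{11}\preceq UU\trans$ and $Q_{22}\preceq U\trans U$, \eqref{eq:f} gives $f(Q)\le\sum(\mu_i-\mu_j)z_{ij}/16$.

Differentiating, $dQ_{12}=Q_{11}(dU)(I-Q_{22})-Q_{12}(dU)\trans Q_{12}$. The rows and columns of $U$ have squared norm at most $1/16$, and this remains true while one entry moves between its two possible values. Since $Q_{ij}^2\le1-Q_{ii}$, along this path
\[
\frac{\partial Q_{ij}}{\partial U_{ij}}=Q_{ii}(1-Q_{jj})-Q_{ij}^2\ge\Big(\frac{15}{16}\Big)^2-\frac1{16}\ge\frac12 .
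\]
It follows that $\E\xi_{ij}Q_{ij}\ge\sqrt{z_{ij}}/8$, and hence $\E\{\ip{H_\xi}{Q}-2f(Q)\}\ge V/8$. Subtract \eqref{eq:gain} with $F=H_\xi1\{\xi\notin\mathcal G\}$, $\Pi=Q$ and $t=\epsilon$. We obtain
\[
\E\sum_{j\le r}\mu_j(A_\xi)-\sum_{j\le r}\mu_j\ge\E\{\ip{A_\xi-A}{Q}-f(Q)\}\ge V/8-\sqrt\epsilon\,V .
\]
Subtracting \eqref{eq:estgain} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Indices with $v_k=0$ contribute nothing and are omitted. Let $\eta_k$ be the smallest $\eta\ge0$ with $\sum_{j\in W}v_k/(a_j+\gamma_k+\eta)^2\le1$, and put $x_{kj}=v_k/(a_j+\gamma_k+\eta_k)$. If $\eta_k>0$, the defining sum equals one. Multiplying it by $\eta_k$ shows that $\eta_k\le\sum_{j\in W}x_{kj}$. Hence $\varphi(v)\le2\sum_k\sum_{j\in W}x_{kj}$.

Suppose that $W_2$ carries at least half of this double sum. We bound $V(v^+)$; the other case is symmetric and bounds $V(v^-)$. Write $x_k(l)=x_{k,\,r+l}$ for $1\le l\le|W_2|$. This is nonincreasing in $l$. For $l\le k$ we have $a_{r+l}\le\gamma_k$, so $x_k(1)\le2x_k(k)$. The terms with $l\ge k/2$ therefore make up at least a third of $\sum_lx_k(l)$. Define
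\[
z_{r+1-k,\,r+l}=\frac{x_k(l)^2}{4v_k}\quad\text{for }l\ge k/2,
\]
and set all other entries to zero.

By the choice of $\eta_k$, $\sum_lx_k(l)^2\le v_k$. So the row sums of $z$ are at most $1/4$. By monotonicity, $x_k(l)^2\le v_k/l$. Column $r+l$ has at most $2l$ nonzero entries, so its sum is at most $1/2$. Thus $z$ is feasible. Moreover,
\[
\mu_{r+1-k}-\mu_{r+l}\le\gamma_k+a_{r+l}\le v_k/x_k(l).
\]
Each retained entry therefore contributes at least $x_k(l)-x_k(l)/4$ to $V(v^+)$. Altogether,
\[
V(v^+)\ge\tfrac34\cdot\tfrac13\cdot\tfrac12\cdot\tfrac12\,\varphi(v)=\varphi(v)/16. \qedhere
\]
\end{proof}

\end{document}
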